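# Overparameterized Sigmoid Autoencoders Learn the Data Density While Storing Their Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder with no bottleneck, noise or penalty can fit its training set by copying its input. When it turns the training examples into attractors instead, this is usually read as a failure to generalize. We prove that sigmoid networks can form these attractors and learn the data distribution by one mechanism.

Draw $n$ examples of norm $r\asymp n^\gamma$ from a density $p$ on a sphere in fixed dimension $d\ge4$, and train a wide two-layer autoencoder to zero loss. If $1/(d-1)<\gamma<1$, the relative reconstruction error at a new input is asymptotically $cr/(np)$. Its reciprocal gives a consistent density estimator, which attains the minimax rate for Sobolev smoothness up to $d-2$ when $\gamma$ is tuned. In the same network, all but $o(n)$ training examples are attractors, and the spectral gap at an example is again $cr/(np)$. These results hold in the Neural Tangent Kernel (NTK) limit, where both endpoints of the range are sharp, and for networks of polynomial width trained by gradient flow.

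## 1 Introduction

Attractor dynamics has been the standard model of associative memory since Hopfield (1982). Radhakrishnan et al. (2020) found that such dynamics can appear without being designed: iterating an overparameterized autoencoder sends nearby inputs to its training examples. Jiang & Pehlevan (2020) explained this for sigmoid networks in the NTK limit, by fixing the training set and letting the input norm grow. They interpreted attractors as a failure to generalize, and left open how the two are related.

An older question is what an autoencoder learns about the distribution of its data. Reconstruction error is widely used to detect anomalies, in the belief that it is large where data are rare. Without a bottleneck, noise or a penalty, it is unclear why this should hold. The identity map has zero loss, and it is the same for every distribution.

We answer both questions for sigmoid networks by letting the sample size $n$ and the input norm $r\asymp n^\gamma$ grow together. There are three regions.

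| Input norm | Relative error at a typical new input $ru$ | Jacobian at a typical training example $ru_i$ |
|---|---|---|
| $0<\gamma<\frac1{d-1}$ | below every power of $n$ | $d-1$ eigenvalues equal to $1$, to the same accuracy |
| $\frac1{d-1}<\gamma<1$ | $(c+o(1))\dfrac{r}{np(u)}$ | attractor, with spectral radius $1-(c+o(1))\dfrac{r}{np(u_i)}$ |
| $\gamma>1$ | $1+o(1)$ | attractor, of rank one in the limit |

Our contributions are as follows.

- In the middle region, the reconstruction error gives a **consistent density estimator** for every density bounded above and below. Choosing $\gamma$ gives the **minimax rate** (Theorem 2).
- In the same region, almost all training examples are **attractors**, and rarer examples attract more strongly (Theorem 3).
- **Both boundaries are sharp** (Theorems 1 and 4). If a memory must contract at an inverse-polynomial rate, the capacity is $r^{d-1+o(1)}$ examples.
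- The density and attractor theorems hold at polynomial width. The density theorem also holds at every fixed depth (Proposition 2).

The lower boundary has a simple meaning. Neighboring examples lie at distance about $rn^{-1/(d-1)}$, and memory appears once this distance outgrows the linear range of the sigmoid.

## 2 Related Work

**Associative Memory in Autoencoders:** The closest work is Jiang & Pehlevan (2020). They observed that the diagonal of the sigmoid NTK grows like $r$ while the other entries stay bounded, and deduced a limiting Jacobian norm of at most $1/2$. This observation is our starting point. A nearly diagonal kernel matrix requires $r\gg n$, which is our third region. In the middle region the off-diagonal entries dominate, and stability depends on a cancellation. Large capacities are also known for memories with designed energies or kernels (Ramsauer et al., 2021; Iatropoulos et al., 2022).

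**Autoencoders and Data Densities:** Denoising and contractive autoencoders estimate the score $\nabla\log p$ (Vincent, 2011; Alain & Bengio, 2014). Those results rely on the noise or the penalty, and the resulting error does not measure the density itself. Yong & Brintrup (2022) found experimentally that autoencoders without a bottleneck can still detect anomalies. With an explicit ridge penalty, the density is known to govern the local behavior of splines (Silverman, 1984) and kernel leverage scores (Pauwels et al., 2018). We know of no earlier density estimation guarantee for an unregularized autoencoder trained to zero loss.

**Implicit Regularization:** A large kernel diagonal can act as a ridge penalty in high dimension (Liang & Rakhlin, 2020). Beaglehole et al. (2023) and Haas et al. (2023) obtained this effect in fixed dimension by adding a narrow spike to a kernel. Here the input norm supplies the spike. We also use standard ideas from scattered data approximation: sampling inequalities, the one-point update of an interpolant, and the duality argument of Schaback (1999).

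## 3 Preliminaries

### 3.1 Neural Networks

We study the network
$$f_\theta(x)=\frac1{\sqrt m}W^{(1)}\sigma\Big(\frac1{\sqrt{d+1}}W^{(0)}\binom xr\Big),\qquad x\in\mathbb R^d,$$
with $m$ hidden units and independent standard Gaussian initial weights. The constant input coordinate provides a bias on the scale of the data. The activation $\sigma$ is the logistic sigmoid, $\tanh$ or $\operatorname{erf}$.

**Inputs:** Fix $D=d-1\ge3$. Let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. The examples are $x_i=ru_i$, where the $u_i$ are independent with density $p$ relative to $\nu$, and
$$1/B\le p\le B,\qquad r\asymp n^\gamma .$$
No smoothness of $p$ is assumed unless stated.

**Autoencoder:** Both layers follow gradient flow on the squared reconstruction error. We subtract the initial function from the output, as in Chizat et al. (2019). Section 4.5 treats the uncentered network.

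**Notation:** Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. Constants may depend on $d,\sigma,B,\gamma$ and the constants in $r\asymp n^\gamma$. For functions, $\|\cdot\|$ is the norm of $L^2(\nu)$. We write $F_\ell$ for the component of $F$ in the spherical harmonics of degree $\ell$. That space has dimension $d_\ell\asymp\langle\ell\rangle^{D-1}$, where $\langle\ell\rangle=1+\ell$.

### 3.2 Neural Tangent Kernel

Each of our activations is an affine function of $\mathbb E\,\Phi(z/S)$. Here $\Phi$ is the Gaussian distribution function, and $S>0$ has finite moments of all positive and negative orders. For $\operatorname{erf}$, $S$ is constant. For the other two, it is a multiple of a Kolmogorov variable (Andrews & Mallows, 1974).

Write $x=ry$ and $h^2=(d+1)/(2r^2)$. By the arcsine formula (Williams, 1997), the NTK is a constant multiple of
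$$K(y,y')=a_0+\mathbb E\,\kappa\big(\zeta_S(y)\,\zeta_{S'}(y')\,\tau(y,y')\big),\qquad \kappa(z)=\arcsin z+\frac z{\sqrt{1-z^2}},$$
where $S'$ is an independent copy of $S$ and
$$\tau(y,y')=\frac{1+y\cdot y'}{\sqrt{(1+|y|^2)(1+|y'|^2)}},\qquad \zeta_S(y)=\Big(1+\frac{2h^2S^2}{1+|y|^2}\Big)^{-1/2}.$$
The constant $a_0$ is $\pi/2$ for the logistic sigmoid and $0$ otherwise.

In the NTK limit (Jacot et al., 2018), the trained network is $x\mapsto rf(x/r)$, where
$$f(y)=\sum_{i,j}u_i(\mathbf K^{-1})_{ij}K(u_j,y),\qquad \mathbf K_{ij}=K(u_i,u_j).$$
We set $e(y)=y-f(y)$. Thus $|e(u)|$ is the relative reconstruction error at $ru$.

On $\mathbb S$, let $\lambda_\ell$ be the eigenvalue of $K$ in degree $\ell$. The associated Hilbert space $H$ has norm $\|F\|_H^2=\sum_\ell\|F_\ell\|^2/\lambda_\ell$. Let $\mathcal I$ denote minimum-norm interpolation at the training points. Then $\Pi=1-\mathcal I$ is the orthogonal projection of $H$ onto the functions vanishing at these points. Coordinate by coordinate, $e=\Pi(\mathrm{id})$ on $\mathbb S$.

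### 3.3 Iterative Maps, Attractors and Jacobian

Every training example is a fixed point. It is an attractor if all eigenvalues of its Jacobian $J_i=Df(u_i)$ have modulus below one. Iterates are not renormalized, so we must also control the radial direction.

Let $\rho_\ell$ be the eigenvalues of the kernel $\partial_tK(tu,v)|_{t=1}$ on $\mathbb S$. Define $\mathcal RF=\sum_\ell(\rho_\ell/\lambda_\ell)F_\ell$. If $F$ is a linear combination of the $K(\cdot,u_i)$, then $\mathcal RF$ is its radial derivative. On functions in $H$, $\nabla$ denotes the spherical gradient.

## 4 Theoretical Results

### 4.1 Bounds on the Kernel and the Interpolant

Let $\Lambda=K(u,u)=\sum_\ell d_\ell\lambda_\ell$.

**Lemma 1.** *As $h\to0$, the following hold for every $A>0$.*

1. *$h\Lambda$ and $\lambda_1$ have positive finite limits, and $\partial_tK(tu,u)|_{t=1}=(\frac14+o(1))\Lambda$.*
2. *$\lambda_\ell+\rho_\ell^2/\lambda_\ell\le C_A\langle\ell\rangle^{1-D}(1+h\ell)^{-A}$. Also $\lambda_\ell\ge c\langle\ell\rangle^{1-D}$ for $\ell\le1/h$.*
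3. *$1\le\lambda_\ell/\lambda_{\ell+1}\le1+C(\langle\ell\rangle^{-1}+h)$ for all $\ell$.*
4. *The number $\mu=\rho_1/\lambda_1$ satisfies $-\frac14\le\mu\le\frac12+o(1)$.*

*Proof.* See Appendix A.1.

We use the scales
$$\varepsilon=\frac\Lambda n,\qquad \varepsilon_*=\frac{\varepsilon}{\lambda_1}\sim c_{\sigma,d}\,\frac rn,\qquad N=\varepsilon^{-1/(D-1)},\qquad \eta^2=\frac{N^D}n .$$
They do not depend on $p$. The number $\varepsilon$ acts as a ridge penalty, $N$ as a frequency cutoff, and $\eta$ as the sampling error at that cutoff. Since $\Lambda\asymp1/h$,
$$\eta^2\asymp Nh,\qquad nh^D\asymp\eta^{2(D-1)}.\tag{1}$$
So $\eta$ decays polynomially exactly when $\gamma>1/D$, and $N\to\infty$ exactly when $\gamma<1$.

Define $\|F\|_\varepsilon^2=\|F\|^2+\varepsilon\|F\|_H^2$. The weights in the next lemma account for examples that happen to lie very close together.

**Lemma 2.** *Let $\gamma>1/D$. There are weights $w_i\ge1$, depending on the sample, with*
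$$\mathbb E[w_i-1\mid u_i]\le Cnh^D\log^{4D}n.\tag{2}$$
*With high probability, $\mathbf K\succeq I/n$, and for all $z\in\mathbb R^n$ and $F\in H$,*
$$\|\mathcal Iz\|_\varepsilon^2\le\frac Cn\sum_iw_iz_i^2,\tag{3}$$
$$\|\Pi F\|_\varepsilon^2\le C\sum_\ell\frac{\varepsilon^2\|F_\ell\|^2}{\lambda_\ell(\lambda_\ell+\varepsilon)}.\tag{4}$$

*Proof.* See Appendix A.2.

### 4.2 Small Input Norm: Learning the Identity

**Theorem 1.** *Let $0<\gamma<1/D$ and $A>0$. With high probability, $\sup_{\mathbb S}|e|\le n^{-A}$, and every $J_i$ has $D$ eigenvalues within $n^{-A}$ of $1$.*

*Proof.* See Appendix B.

Jiang & Pehlevan found eigenvalue $1$ when the hidden units are nearly linear. Theorem 1 shows that it persists, to all polynomial orders, even when almost every unit is saturated.

### 4.3 Intermediate Input Norm: Learning the Density

**Theorem 2.** *Let $1/D<\gamma<1$, and define*
$$\hat p(u)=\min\{B,\ \varepsilon_*/|e(u)|\}.$$
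*Then, in probability,*
$$\Big\|\frac{e(u)}{\varepsilon_*}-\frac u{p(u)}\Big\|\to0\qquad\text{and}\qquad\|\hat p-p\|\to0 .$$
*Suppose also that $p$ lies in a fixed ball of the Sobolev space $H^s(\mathbb S)$, with $0<s\le D-1$. Then both norms are $O_P(N^{-s}+\eta)$, uniformly in $p$. In particular, for $\gamma=(2s+1)/(2s+D)$,*
$$\|\hat p-p\|=O_P\big(n^{-s/(2s+D)}\big).$$

*Proof.* See Appendix C.

This is the minimax rate for density estimation on $\mathbb S$ (see Baldi et al., 2009). Computing $\hat p(u)$ takes one forward pass. If a bounded density vanishes somewhere, one can train on an equal mixture of the data and uniform samples, and use $2\hat p-1$.

The proof splits the error into a smooth profile, narrow spikes that cancel this profile at the training points, and a small remainder. We will need the same decomposition for the constant function, so we state it for both cases.

**Proposition 1.** *Let $1/D<\gamma<1$. Fix a spherical harmonic $Y$ of degree $j\in\{0,1\}$, and put*
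$$g=Y/p,\qquad \alpha^2=\sum_\ell\min\{1,(\langle\ell\rangle/N)^{2D-2}\}\,\|g_\ell\|^2 .$$
*Then*
$$\frac{\lambda_j}\varepsilon\,\Pi Y=g_{\le N}-Q+Z,\qquad \|Q\|=O_P(\eta),\qquad\|Z\|_\varepsilon=O_P(\alpha+\eta).$$
*The function $Q$ contains only degrees above $N$, and $\mathbb E\|Q_\ell\|^2\le Cd_\ell\lambda_\ell^2/(n\varepsilon^2)$.*

*Proof.* See Appendix C.

### 4.4 The Transition to Attractor Formation

**Theorem 3.** *Let $1/D<\gamma<1$. There is a sequence $\delta_n\to0$ such that, with high probability, the following hold for at least $(1-\delta_n)n$ indices $i$:*

- *$J_i$ has $D$ eigenvalues within $\delta_n\varepsilon_*$ of $1-\varepsilon_*/p(u_i)$;*
- *its remaining eigenvalue is within $\delta_n$ of the interval $[-\frac14,\frac12]$.*

*In particular, all of these training examples are attractors.*

*Proof.* See Appendix D.

Differentiating Theorem 2 does not give this result. The spectral gap has order $\varepsilon$, whereas the direct bound on $\nabla e$ has the much larger order $N\varepsilon$. We show that the large part of this derivative points in the radial direction, where the network contracts strongly. The reason is that multiplication by a coordinate preserves the functions vanishing on the sample, and is almost self-adjoint on $H$ at high frequencies.

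For still larger norms, the attractors remain but the density disappears from the leading term.

**Theorem 4.** *Let $\gamma>1$. Then $\|f\|\to0$ in probability. With high probability, $J_i=\frac14u_iu_i^T+o(1)$ for all but $o(n)$ indices $i$.*

*Proof.* See Appendix D.

This is the behavior described by Jiang & Pehlevan. Their $1/2$ becomes $1/4$ because our constant coordinate carries half of the squared input norm.

### 4.5 Beyond the Two-Layer NTK

**Proposition 2.**

1. *(Finite width.) For $\gamma>1/D$ there is $C$ such that, if $m\ge n^C$, gradient flow converges to zero loss with high probability. Theorems 2–4 hold for the resulting network in their respective ranges.*
2. *(Depth.) Theorem 2 holds in the NTK limit after adding any fixed number of bias-free hidden layers, with $\varepsilon_*$ computed from the new kernel.*
3. *(Uncentered output.) In the NTK limit without subtraction of the initial function, Theorem 2 holds with an additional error $O_P(n/r^2)$. Theorem 3 holds for $2/3<\gamma<1$.*

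*Proof.* See Appendix E.

In part 3, the minimax rate is retained for $D-2\le s\le D-1$.

## 5 Conclusion

Over a sharp range of input norms, a sigmoid autoencoder reconstructs new inputs with vanishing relative error, stores almost all of its examples as attractors, and estimates their density. One quantity, $\varepsilon_*/p$, is both the reconstruction error away from the sample and the contraction rate on it. Attractor formation is therefore compatible with statistically optimal learning.

Our results concern fixed dimension, inputs of equal norm and the kernel regime. We have not treated the endpoints $\gamma=1/D$ and $\gamma=1$. The attractor theorems are local: they do not bound the sizes of the basins or exclude spurious attractors.

## A Proofs for Section 4.1

### A.1 Proof of Lemma 1

On $\mathbb S$ we have $\tau=(1+u\cdot v)/2$. Write $\zeta=(1+h^2S^2)^{-1/2}$, and let $\zeta'$ be an independent copy. The Taylor coefficients of $\kappa$ vanish for even $k$. For odd $k$ they are
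$$\kappa_k=\Big(1+\frac1k\Big)2^{1-k}\binom{k-1}{(k-1)/2}\asymp k^{-1/2},$$
and $\kappa_{k-2}/\kappa_k\le1+C/k$. Hence $K=a_0+\sum_{k\text{ odd}}a_k\tau^k$, with $a_k=\kappa_k(\mathbb E\zeta^k)^2$.

Jensen's inequality gives $\mathbb E\zeta^k\ge e^{-Ckh^2}$. For $k\ge2A$, Bernoulli's inequality gives $\zeta^k\le(1+kh^2S^2/(2A))^{-A}$. Using the negative moments of $S$, we obtain, for odd $k$,
$$ck^{-1/2}e^{-Ckh^2}\le a_k\le C_Ak^{-1/2}(1+kh^2)^{-A}.\tag{5}$$
Since $\zeta$ decreases with $S$, we have $\mathbb E[S^2\zeta^k]\le\mathbb ES^2\,\mathbb E\zeta^k$. Together with $\zeta^{k-2}=(1+h^2S^2)\zeta^k$, this gives
$$a_{k-2}/a_k\le1+C/k+Ch^2.\tag{6}$$

By the Funk–Hecke and Rodrigues formulas, the eigenvalue of $\tau^k$ in degree $\ell\le k$ is
$$\beta_{k\ell}=\frac{\Gamma(D)}{\Gamma(D/2)}\,\frac{k!\,\Gamma(k+D/2)}{(k-\ell)!\,\Gamma(k+\ell+D)}.$$
It is zero for $\ell>k$. In particular $\beta_{k0}\asymp k^{-D/2}$, and
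$$\frac{\beta_{k,\ell+1}}{\beta_{k\ell}}=\frac{k-\ell}{k+\ell+D},\qquad\frac{\beta_{k-1,\ell}}{\beta_{k\ell}}=\frac{(k-\ell)(k+\ell+D-1)}{k(k-1+D/2)}.\tag{7}$$
Multiplying the first ratios gives, for $k\ge1$,
$$\beta_{k\ell}\le Ck^{-D/2}e^{-\ell^2/(4k)},\qquad\beta_{k\ell}\ge ck^{-D/2}\quad\text{if }k\ge\langle\ell\rangle^2.\tag{8}$$

At $t=1$, the radial derivatives are $\partial_t\tau=(\tau-1)/2$ and $\partial_t\zeta=\zeta(1-\zeta^2)/2$. Therefore
$$\partial_tK=-\tfrac12(1-\tau)K'(\tau)+\sum_k\tilde a_k\tau^k,\qquad0\le\tilde a_k\le Ckh^2a_k.\tag{9}$$

**Part 1.** For $z=\zeta\zeta'$ we have $z^{-2}-1=h^2(S^2+S'^2)+h^4S^2S'^2$. Dominated convergence, with majorant $C(1+1/S)$, gives
$$h\Lambda\to\mathbb E(S^2+S'^2)^{-1/2},$$
$$h\,\partial_tK(tu,u)=\frac h2\,\mathbb E[z\kappa'(z)(1-\zeta^2)]\to\frac12\,\mathbb E\frac{S^2}{(S^2+S'^2)^{3/2}}.$$
By symmetry, the second limit is one quarter of the first. Monotone convergence gives $\lambda_1\to\sum_k\kappa_k\beta_{k1}\in(0,\infty)$.

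**Part 2.** For the lower bound, sum (5) and (8) over odd $k\in[\langle\ell\rangle^2,3\langle\ell\rangle^2]$. For the upper bound, (7) and (9) give
$$\rho_\ell=\sum_{k\text{ odd}}a_k\beta_{k\ell}\Big(\frac{\ell(\ell+D-1)-kD/2}{2k-2+D}+\frac{\tilde a_k}{a_k}\Big).$$
By Cauchy–Schwarz,
$$\lambda_\ell+\rho_\ell^2/\lambda_\ell\le a_0\mathbf 1_{\ell=0}+C\sum_{k\text{ odd}}a_k\beta_{k\ell}(1+\ell^2/k+kh^2)^2.$$
Use (5), (8) and $(1+kh^2)(1+\ell^2/k)\ge1+h\ell$. The last sum is at most
$$C_A(1+h\ell)^{-A}\sum_{k\ge1}k^{-(D+1)/2}(1+\ell^2/k)^{A+2}e^{-\ell^2/(4k)}\le C_A(1+h\ell)^{-A}\langle\ell\rangle^{1-D}.$$

**Part 3.** Monotonicity follows from (7). Bounded $\ell$ are covered by part 2, so let $\ell$ be large. Give the odd integers $k\ge\ell$ the probabilities $P(k)=a_k\beta_{k\ell}/\lambda_\ell$. By (6) and (7),
$$1=\mathbb E\frac{P(k-2)}{P(k)}\le\mathbb E\big[(1+C/k+Ch^2)(1-\ell^2/k^2)\big].$$
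Thus $x=(\mathbb E\,\ell^2/k^2)^{1/2}$ satisfies $x^2\le Cx/\ell+Ch^2$, and so $x\le C(1/\ell+h)$. The claim follows from
$$1-\frac{\lambda_{\ell+1}}{\lambda_\ell}=\mathbb E\frac{2\ell+D}{k+\ell+D}\le Cx.$$

**Part 4.** We have $\kappa'(z)=(1-z^2)^{-1/2}+(1-z^2)^{-3/2}$. Differentiating shows that $0\le(1-z)\kappa''\le\frac32\kappa'$ on $[0,1)$. Since $\zeta\zeta'(1-\tau)\le1-\zeta\zeta'\tau$, it follows that $0\le(1-\tau)K''\le\frac32K'$.

So the $\tau$-derivative of the first term in (9) lies between $-K'/4$ and $K'/2$. A nondecreasing function $\phi(u\cdot v)$ has degree-one eigenvalue $\int(u\cdot v)\phi(u\cdot v)\,d\nu(v)\ge0$. The first term therefore contributes between $-\lambda_1/4$ and $\lambda_1/2$ to $\rho_1$. The second contributes a nonnegative amount, at most $C\sum_k\min(1,kh^2)k^{-(D+1)/2}=o(1)$. ∎

### A.2 Proof of Lemma 2

We use the matrix Chernoff bound (Tropp, 2012). Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $b$. Then their average is $\succeq I/2$ with probability at least $1-ke^{-n/(8b)}$.

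Set $M=\lceil h^{-2}\log^{-4}n\rceil$ and $\delta=h\log^4n$. Then $n\delta^D\le n^{-c}$. Split $K=K_<+K_\ge$ into the terms $a_k\tau^k$ with $k<M$ and with $k\ge M$. By (5),
$$K_<(u,u)\le C\sqrt M\le C\Lambda/\log^2n.\tag{10}$$

**Clusters.** Join two sample points if their distance is at most $\delta$, and call the connected components clusters. Since $\tau=1-|u-v|^2/4$, points in different clusters satisfy $\tau_{ij}^M\le e^{-(\log^4n)/4}$.

If a cluster has more than $q$ points, then some point has $q$ others within distance $q\delta$. This has probability at most $n(Cn(q\delta)^D)^q$. Fix a constant $q$ for which this tends to zero.

Let $M'=\lfloor M/q\rfloor$. Set $w_i=1$ if $u_i$ is isolated or if some cluster has more than $q$ points. Otherwise set
$$w_i=q\prod_j(1-\tau_{ij}^{2M'})^{-1},$$
where $j$ runs over the other points in the cluster of $i$. Each factor is at most $1+2/(M'|u_i-u_j|^2)$. Since $D\ge3$ and $M'\delta^2\ge1$,
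$$\mathbb E[w_i-1\mid u_i]\le q\sum_{k=1}^{q-1}\Big(Bn\int_{|v-u_i|\le q\delta}\Big(1+\frac2{M'|v-u_i|^2}\Big)d\nu(v)\Big)^k\le Cn\delta^D.$$
This proves (2). By Markov's inequality, we may assume below that all $w_i\le n$, and that all clusters have at most $q$ points.

**The Gram matrix.** Put $\tilde u_i=(u_i,1)/\sqrt2$, so that $\tau_{ij}=\tilde u_i\cdot\tilde u_j$. For $i$ in a cluster $\mathcal C$, define
$$\xi_i=\bigotimes_{j\in\mathcal C\setminus\{i\}}\frac{\tilde u_i^{\otimes M'}-\tau_{ij}^{M'}\tilde u_j^{\otimes M'}}{1-\tau_{ij}^{2M'}}\ \otimes\ \tilde u_i^{\otimes(M-(|\mathcal C|-1)M')}.$$
Then $\langle\xi_i,\tilde u_j^{\otimes M}\rangle=\mathbf 1_{i=j}$ for $j\in\mathcal C$, and $|\mathcal C|\,|\xi_i|^2\le w_i$. Apply Cauchy–Schwarz with each $\xi_i$ and average over $i$. This gives
$$\Big|\sum_{j\in\mathcal C}c_j\tilde u_j^{\otimes M}\Big|^2\ge\sum_{i\in\mathcal C}c_i^2/w_i .$$
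The entries between clusters form a matrix of norm below $1/(2n)$. Hence $(\tau_{ij}^M)\succeq\frac12\operatorname{diag}(1/w_i)$.

For $k\ge M$, the matrix $(\tau_{ij}^{k-M})$ is positive semidefinite with unit diagonal. By the Schur product theorem, the same lower bound holds for $(\tau_{ij}^k)$. Summing over $k$ and using (10),
$$\mathbf K\succeq\frac\Lambda4\operatorname{diag}(1/w_i),\qquad\varepsilon\|\mathcal Iz\|_H^2=\varepsilon z^T\mathbf K^{-1}z\le\frac4n\sum_iw_iz_i^2.\tag{11}$$
In particular $\mathbf K\succeq I/n$.

**A sampling inequality.** Write $\|F\|_n^2=n^{-1}\sum_iF(u_i)^2$. We claim that, with high probability,
$$\|F\|^2\le C\big(\|F\|_n^2+\varepsilon\|F\|_H^2\big)\qquad\text{for all }F\in H.\tag{12}$$
Decompose $F=F_<+F_\ge$ in the Hilbert spaces of the two kernels, with squared norms summing to $\|F\|_H^2$.

The kernel $K_<$ has a feature map $\phi$ whose dimension is polynomial in $n$. Normalize the matrices $\phi(u_i)\phi(u_i)^T+\varepsilon I$ to have mean $I$. By (10), they then have norm at most $Cn/\log^2n$. The Chernoff bound gives, simultaneously for all $F$,
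$$\int F_<^2\,p\,d\nu\le2\|F_<\|_n^2+\varepsilon\|F\|_H^2.$$

The Gram matrix of $K_\ge$ has nonnegative entries and row sums at most $(q+1)\Lambda$. Thus $\|F_\ge\|_n^2\le C\varepsilon\|F\|_H^2$. By (5) and (8), the eigenvalues of $K_\ge$ are at most $CM^{(1-D)/2}$. This is below $\varepsilon$, because $h^{D-1}/\varepsilon\asymp nh^D$ is polynomially small. Thus $\|F_\ge\|^2\le\varepsilon\|F\|_H^2$. These three bounds and $p\ge1/B$ prove (12).

Inequality (3) follows from (11) and (12). For (4), apply (12) to $Z=\Pi F$, which vanishes on the sample:
$$\|Z\|_\varepsilon^2\le C\varepsilon\|Z\|_H^2=C\varepsilon\langle Z,F\rangle_H\le C\|Z\|_\varepsilon\Big(\sum_\ell\frac{\varepsilon^2\|F_\ell\|^2}{\lambda_\ell(\lambda_\ell+\varepsilon)}\Big)^{1/2}.\qquad∎$$

## B Proofs for Section 4.2

Call a quantity negligible if it is $O(n^{-A})$ for every $A$. Choose $L=n^{\gamma'}$ with $\gamma<\gamma'<1/D$.

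Since $\Pi$ is a projection, $\|e\|_H\le\|\mathrm{id}\|_H\le C$. Hence $\|e_\ell\|\le C\sqrt{\lambda_\ell}$. A harmonic $Y$ of degree $\ell$ satisfies $\|Y\|_{C^1(\mathbb S)}\le C\langle\ell\rangle\sqrt{d_\ell}\,\|Y\|$. By Lemma 1(2), for every large $A$,
$$\|e_{>L}\|_{C^1(\mathbb S)}\le C_AL^2(hL)^{-A}.$$
This is negligible.

The harmonics of degree at most $L$ span a space of dimension $O(L^D)$, which is polynomially smaller than $n$. By the addition theorem and the Chernoff bound, with high probability $\|F\|\le C\|F\|_n$ on this space. At the sample points, $e_{\le L}=-e_{>L}$. Thus $\|e_{\le L}\|$ is negligible, and so is $\|e\|_{C^1(\mathbb S)}$.

The radial derivative satisfies
$$\sup_{\mathbb S}|\mathcal Rf|\le\|f\|_H\Big(\sum_\ell d_\ell\rho_\ell^2/\lambda_\ell\Big)^{1/2}\le Ch^{-1/2}.$$
So each $J_i$ is within a negligible distance of a matrix of norm $O(h^{-1/2})$ that fixes the tangent space pointwise. The eigenvalues of two $d\times d$ matrices $U,V$ can be matched to within $4(\|U\|+\|V\|)^{1-1/d}\|U-V\|^{1/d}$ (Bhatia, 1997, Section VIII.1). This proves Theorem 1. ∎

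## C Proofs for Section 4.3

### C.1 Proof of Proposition 1

Consider the signed measure
$$\omega=\frac1n\sum_ig(u_i)\delta_{u_i}-Y\,d\nu .$$
It has mean zero because $gp=Y$. By the addition theorem, its harmonic components satisfy $\mathbb E\|\omega_\ell\|^2\le Cd_\ell/n$. Define
$$Q'=\frac1\varepsilon\sum_{\ell\le N}\lambda_\ell\omega_\ell,\qquad Q=\frac1\varepsilon\sum_{\ell>N}\lambda_\ell\omega_\ell .$$
The stated bound on $Q_\ell$ follows. Since $D\ge3$,
$$\frac1{n\varepsilon^2}\sum_{\ell>N}d_\ell\lambda_\ell^2\le\frac{CN^{2-D}}{n\varepsilon^2}=C\eta^2.\tag{13}$$
Hence $\|Q\|=O_P(\eta)$.

We have $\varepsilon(Q'+Q)=n^{-1}\sum_ig(u_i)K(\cdot,u_i)-\lambda_jY$, and $\Pi$ annihilates each $K(\cdot,u_i)$. With $F=g_{\le N}-Q$, this gives
$$\frac{\lambda_j}\varepsilon\Pi Y=-\Pi Q-\Pi Q'=F+Z,\qquad Z=-\mathcal IF-\Pi g_{\le N}-\Pi Q'.$$
By (1), $N\le1/h$ for large $n$. So (4) and Lemma 1(2) give
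$$\|\Pi g_{\le N}\|_\varepsilon\le C\alpha,\qquad\|\Pi Q'\|_\varepsilon^2\le C\sum_{\ell\le N}\|\omega_\ell\|^2=O_P(\eta^2).$$

It remains to bound $\mathcal IF$. Let $K^{>N}$ be the part of $K$ in harmonic degrees above $N$. Then $Q=\Lambda^{-1}\sum_kg(u_k)K^{>N}(\cdot,u_k)$, so
$$F(u_i)=(g_{\le N}-g)(u_i)+g(u_i)\Big(1-\frac{K^{>N}(u_i,u_i)}\Lambda\Big)-\chi_i,$$
$$\chi_i=\frac1\Lambda\sum_{k\ne i}g(u_k)K^{>N}(u_i,u_k).$$
We bound the contribution of each term to the right side of (3).

- The first term contributes $O_P(\alpha^2)$, because $\mathbb E[w_i\mid u_i]\le C$ and $\|g_{>N}\|\le\alpha$.
- The second term is at most $C\Lambda^{-1}\sum_{\ell\le N}d_\ell\lambda_\ell\le CNh$ in absolute value. It contributes $O_P(\eta^4)$.
- Given $u_i$, the summands of $\chi_i$ are independent and bounded by a constant. They have mean zero because $gp=Y$ has degree at most $N$. By (13), $\mathbb E\chi_i^2\le C\eta^2$. Bernstein's inequality gives $\max_i|\chi_i|\le C\log n$ with high probability. Writing $w_i=1+(w_i-1)$ and using (1) and (2),
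$$\frac1n\sum_iw_i\chi_i^2=O_P\big(\eta^2+\eta^{2(D-1)}\log^{4D+2}n\big)=O_P(\eta^2).$$

Thus $\|\mathcal IF\|_\varepsilon=O_P(\alpha+\eta)$. ∎

### C.2 Proof of Theorem 2

Apply Proposition 1 to each coordinate function. This gives $\|e/\varepsilon_*-u/p\|=O_P(\alpha+\eta)$, where $\alpha$ is the largest of the $d$ values. Here $\eta\to0$ by (1), and $\alpha\to0$ by dominated convergence. The map $z\mapsto\min(B,1/z)$ is $B^2$-Lipschitz on $[0,\infty)$, so the same bound holds for $\|\hat p-p\|$.

Composition with a smooth function, and multiplication by one, map bounded sets of $H^s\cap L^\infty$ to bounded sets (Runst & Sickel, 1996, Chapters 4–5). Hence $u/p$ is bounded in $H^s$, and $\alpha\le CN^{-s}$ for $s\le D-1$. All constants depend on $p$ only through $B$ and its Sobolev norm.

Finally, $\gamma=(2s+1)/(2s+D)$ lies in $(1/D,1)$ and gives $N\asymp n^{1/(2s+D)}$. Then $N^{-s}\asymp\eta\asymp n^{-s/(2s+D)}$. ∎

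## D Proofs for Section 4.4

### D.1 Adding One Example

Let $u\sim p$ be independent of the sample. Let $J$ be the Jacobian at $u$ after training on the sample together with $u$. By exchangeability and Markov's inequality, it suffices to prove that $J$ has the claimed properties with high probability. Changing $n$ by one changes $\varepsilon_*$ by a factor $1+o(1)$.

We will repeatedly use the following consequence of independence and $p\le B$. If $F$ depends only on the sample and $\|F\|$ is $O_P(a)$ or $o_P(a)$, then so is $F(u)$.

Let $\phi_1,\dots,\phi_n$ be an $H$-orthonormal basis of the span of the $K(\cdot,u_i)$. These functions extend to $\mathbb R^d$ through the formula for $K$. Put
$$K_\perp(y,y')=K(y,y')-\sum_k\phi_k(y)\phi_k(y').$$
The new interpolant is $f+e(u)K_\perp(\cdot,u)/K_\perp(u,u)$. Therefore
$$I-J=De(u)-e(u)v^T,\qquad v=\frac{\nabla_yK_\perp(y,u)|_{y=u}}{K_\perp(u,u)},\tag{14}$$
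where this gradient is taken in $\mathbb R^d$.

For weights $z_\ell\ge0$, Ky Fan's principle bounds $\sum_k\sum_\ell z_\ell\|(\phi_k)_\ell\|^2$ by the sum of the $n$ largest numbers $z_\ell\lambda_\ell$, counted with multiplicity $d_\ell$. By Lemma 1(2) and $D\ge3$,
$$\sum_k\big(\|\phi_k\|^2+\|\mathcal R\phi_k\|^2\big)\le Cn^{1/D},\qquad\sum_k\|\nabla\phi_k\|^2\le Cn^{3/D}.$$
For $\gamma>1/D$ we have $n^{1/D}=o(\Lambda)$, so $K_\perp(u,u)=(1+o_P(1))\Lambda$.

The tangential gradient of $K(\cdot,u)$ vanishes at $u$, and its radial derivative is given by Lemma 1(1). With $P=I-uu^T$, Cauchy–Schwarz gives
$$u\cdot v=\tfrac14+o_P(1),\qquad|Pv|=O_P(hn^{2/D}).\tag{15}$$
Moreover $hn^{2/D}/N\asymp(hn^{1/D})^{(D-2)/(D-1)}\to0$. Thus $|Pv|=o_P(N)$.

### D.2 The Error Is Almost Radial

Assume $1/D<\gamma<1$. Treating $\ell\le N$ and $\ell>N$ separately, Lemma 1(2) gives
$$\rho_\ell^2/\lambda_\ell\le C(\lambda_\ell+\varepsilon),\qquad\langle\ell\rangle^2\lambda_\ell\le CN^2(\lambda_\ell+\varepsilon).$$
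Hence, for all $F\in H$,
$$\|\mathcal RF\|\le C\|F\|_\varepsilon,\qquad\|\nabla F\|\le CN\|F\|_\varepsilon.\tag{16}$$

**Lemma 3.** *On $\mathbb S$ we have $e/\varepsilon_*=\psi\cdot\mathrm{id}+G$, where $\psi$ is a scalar function and*
$$\|\psi-1/p\|=o_P(1),\qquad\|G\|_\varepsilon=o_P(1/N).$$

*Proof.* Let $\psi=(\lambda_0/\varepsilon)\Pi1$. Proposition 1 with $Y=1$ gives $\psi=g_{\le N}-Q+Z$, where $g=1/p$. This proves the first estimate.

Let $X$ be multiplication by one coordinate. It is self-adjoint on $L^2(\nu)$, has norm at most one there, and maps degree $\ell$ into degrees $\ell\pm1$. By Lemma 1(3), it is bounded on $H$. Its adjoint on $H$ is
$$(X^*F)_\ell=\sum_{k=\ell\pm1}\frac{\lambda_\ell}{\lambda_k}(XF_k)_\ell .$$
In particular, $X^*1=(\lambda_1/\lambda_0)X1$.

Since $X$ preserves the range of $\Pi$, we have $\Pi X\Pi=X\Pi$ and $\Pi X^*=\Pi X^*\Pi$. The chosen coordinate of $e/\varepsilon_*$ is therefore
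$$\frac{\lambda_1}\varepsilon\Pi X1=\frac{\lambda_0}\varepsilon\Pi X^*1=\Pi X^*\psi=X\psi+\Pi(X^*-X)\psi .$$
The last term is the corresponding coordinate of $G$.

By Lemma 1(3),
$$\|((X^*-X)\psi)_\ell\|\le C(\langle\ell\rangle^{-1}+h)\big(\|\psi_{\ell-1}\|+\|\psi_{\ell+1}\|\big).$$
Neighboring eigenvalues are comparable, so (4) yields
$$N^2\|G\|_\varepsilon^2\le C\sum_\ell\pi_\ell\Big(1+\frac\varepsilon{\lambda_\ell}\Big)\|\psi_\ell\|^2,\qquad\pi_\ell=N^2(\langle\ell\rangle^{-2}+h^2)\Big(\frac\varepsilon{\lambda_\ell+\varepsilon}\Big)^2.$$
For $\ell\le N$ we have $\pi_\ell\le C(\langle\ell\rangle/N)^{2D-4}$. For $\ell>N$ we have $\pi_\ell\le(N/\ell)^2+(Nh)^2$. We treat the three parts of $\psi$ separately.

- Since $\pi_\ell\le C$, the part $Z$ contributes at most $C\|Z\|_\varepsilon^2=o_P(1)$.
- The part $g_{\le N}$ contributes at most $C\sum_{\ell\le N}(\langle\ell\rangle/N)^{2D-4}\|g_\ell\|^2$. This tends to zero by dominated convergence.
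- For $\ell>N$ we have $\lambda_\ell\le C\varepsilon$. Also $d_\ell\lambda_\ell\le C$ and $\sum_\ell d_\ell\lambda_\ell=\Lambda$. So the expected contribution of $Q$ is at most
$$\frac C\Lambda\sum_{\ell>N}\pi_\ell d_\ell\lambda_\ell\le C\frac N\Lambda+C(Nh)^2\to0.\qquad∎$$

### D.3 Proof of Theorem 3

We estimate the blocks of (14) in the tangential and radial directions.

**Tangential input and output.** By Lemma 3 and (16), $G(u)=o_P(1/N)$ and $\nabla G(u)=o_P(1)$. Since $Pu=0$, the terms $u\,\nabla\psi^T$ and $\psi\,uv^T$ drop out. Using $|Pv|=o_P(N)$,
$$P(I-J)P=\varepsilon_*\big(\psi(u)P+P\nabla G(u)-PG(u)(Pv)^T\big)=\frac{\varepsilon_*}{p(u)}P+o_P(\varepsilon).$$

**Tangential input, radial output.** By (4), $\|e\|_\varepsilon=O_P(\varepsilon)$. Hence (16) gives $u^T(I-J)P=O_P(N\varepsilon)$. Note that $N\varepsilon=N^{2-D}\to0$.

**Radial input.** On the sphere, $\mathcal Rf=\mu\cdot\mathrm{id}-\mathcal Re$. By (15) and (16),
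$$(I-J)u=(1-\mu)u+\mathcal Re(u)-(u\cdot v)e(u)=(1-\mu)u+O_P(\varepsilon).$$

In an orthonormal basis ending with $u$, we have shown that
$$I-J=\begin{pmatrix}\dfrac{\varepsilon_*}{p(u)}I_D+o_P(\varepsilon)&O_P(\varepsilon)\\[2mm]O_P(N\varepsilon)&1-\mu+o_P(1)\end{pmatrix}.$$
Conjugate by a diagonal matrix so that the upper right block is multiplied by $\sqrt{N\varepsilon}$ and the lower left block is divided by it. These blocks become $o_P(\varepsilon)$ and $o_P(1)$, respectively.

The first $D$ Gershgorin discs now lie within $o_P(\varepsilon)$ of $\varepsilon_*/p(u)$. The last lies within $o_P(1)$ of $1-\mu$, and is disjoint from the others by Lemma 1(4). This gives the stated eigenvalues of $J$. Since $1/B\le p\le B$ and $\varepsilon_*\to0$, they all have modulus below one. ∎

### D.4 Proof of Theorem 4

Now $\varepsilon\to\infty$. By (2) and (3), $\|f\|_H^2=O_P(1/\varepsilon)$. By Lemma 1(2), each of $\|f\|$, $\|\nabla f\|$ and $\|\mathcal Rf\|$ is at most $C\|f\|_H$. Hence $e(u)=u+o_P(1)$ and $De(u)=I+o_P(1)$. By (15), $v=u/4+o_P(1)$. Substituting in (14) gives $J=\frac14uu^T+o_P(1)$. ∎

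## E Proofs for Section 4.5

**Finite width.** We use the lazy training argument (Chizat et al., 2019). Write $\Delta$ for any quantity bounded by $(n\log m)^{C_0}/\sqrt m$, where $C_0$ is a constant independent of $m$. Let $\Psi_\theta(x)=\partial_\theta f_\theta(x)$, and let $\Theta$ be the limiting NTK. All $C^1$ norms below are taken in $x$ over $|x|\le2r$.

The following three facts hold with high probability.

1. The kernel $\Psi_{\theta_0}(x)\Psi_{\theta_0}(x')^T$ is within $\Delta$ of $\Theta(x,x')I$ in $C^1$. Indeed, it is an average of $m$ independent terms whose derivatives of each fixed order have second moments polynomial in $r$. Sobolev embedding and Chebyshev's inequality give the claim.
2. For any fixed $C_1$, we have $\|\Psi_\theta-\Psi_{\theta_0}\|_{C^1}\le\Delta$ on the ball $|\theta-\theta_0|\le C_1nr$. Indeed, all initial weights are at most $\log m$ in absolute value. On this ball, each unit contributes $m^{-1/2}$ times a function of its own weights, with Lipschitz constant polynomial in $n\log m$.
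3. The Gram matrix of $\Theta$ is $\succeq cI/n$, by Lemma 2.

Normalize the loss to be half the sum of squared residuals. If $m\ge n^C$ with $C$ large, the tangent Gram matrix is $\succeq cI/(2n)$ throughout the ball. While the flow stays there, the residual decays at rate at least $c/(2n)$ from its initial norm $\sqrt n\,r$. The path length is then at most $\sqrt{2/c}\,nr$. For large $C_1$, the flow therefore never leaves the ball, and it converges to zero loss.

Let $b_i$ be the time integral of the residual at $x_i$. It is polynomially bounded. Integrating the flow gives $\theta_\infty-\theta_0=\sum_i\Psi_{\theta_0}(x_i)^Tb_i+\Delta$, and hence
$$f_{\theta_\infty}-f_{\theta_0}=\sum_i\Theta(\cdot,x_i)b_i+\Delta\qquad\text{in }C^1.$$
Evaluating at the sample shows that the $b_i$ are within $\Delta$ of the NTK coefficients. So the trained network is within $\Delta$ of the NTK solution in $C^1$. For large $C$ we have $\Delta\le n^{-3}$, which is absorbed by the error terms in Appendices C and D.

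**Depth.** The proofs of Lemma 2, Proposition 1 and Theorem 2 use only three properties of the kernel:

- its coefficients in $\tau$ are at least $ca_k$;
- they are at most $C\langle k\rangle^{-1/2}$;
- its diagonal has order $1/h$.

Adding a layer replaces $\Theta$ by $\Theta\dot\Sigma_++\Sigma_+$ (Jacot et al., 2018). Both $\Sigma_+$ and $\dot\Sigma_+$ have the form $\sum_jc_j\bar\Sigma^j$, where $\bar\Sigma$ is the previous covariance kernel normalized to unit diagonal. The $c_j$ are the squared Hermite coefficients of $\sigma$ or $\sigma'$ at a variance in $[c,1]$. Since the derivatives of $\sigma$ are bounded, $\sum_j(1+j)^3c_j\le C$.

For the first hidden layer, the coefficients of $\bar\Sigma$ form a probability sequence bounded by $C\langle k\rangle^{-3/2}$, by the arcsine formula. The $j$-fold convolution of such a sequence is bounded by $Cj^{5/2}\langle k\rangle^{-3/2}$, since one of the $j$ summands must be at least $k/j$. By induction, the coefficients of $\Sigma_+$ and $\dot\Sigma_+$ are nonnegative and $O(\langle k\rangle^{-3/2})$. The constant coefficient of $\dot\Sigma_+$ is bounded below because $\sigma'>0$. All three properties are therefore preserved.

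**Uncentered output.** Let $f_0(y)$ be the initial network evaluated at $ry$. In the NTK limit, the error acquires the additional term $e'=-(f_0-\mathcal If_0)/r$. The Gaussian process $f_0$ is independent of the sample, and
$$\mathbb E|f_0(u)|^2\le C,\qquad\mathbb E|Df_0(u)|^2\le Ch^{-2}\,\mathbb E\,\sigma'(\xi/h)^2\le C/h,$$
where $\xi$ is standard Gaussian.

By (2) and (3), $\|\mathcal If_0\|_\varepsilon=O_P(1)$. Thus $\|e'\|/\varepsilon_*=O_P(n/r^2)$, which proves the claim about Theorem 2.

Formula (14) remains valid with $e+e'$ in place of $e$. By (15) and (16), the Jacobian changes by $O_P(h^{1/2}+hN)$. For $2/3<\gamma<1$ we have $N\le h^{-1/2}$ and $h^{1/2}=o(\varepsilon)$. The proof of Theorem 3 then applies unchanged. ∎
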